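# Utility-Optimal Random Access: A Sharp Fairness Threshold Set by the Interference Degree

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study α-fair network utility maximization (NUM) over the persistence probabilities of a saturated, slotted random access network. For α < 1 the problem is non-convex, and earlier optimality guarantees depend on the network size, the peak rates, and the probability limits. We replace these conditions with a single one, α ≥ χ/(χ+1). Here χ is the interference degree: the largest number of links that can succeed together while all interfering with one link. Under this condition, we obtain two results for every topology and all system parameters. First, every stationary point is globally optimal. Second, a distributed algorithm with local sequence counters converges to an optimum under any bounded asynchronism, delay, and message loss. Above the threshold, its contraction factor depends only on α and χ. For α > 1 it needs an upper bound on χ. The threshold cannot be lowered. Below it, every topology with symmetric interference has non-optimal stationary points for some parameters, and the problem is NP-hard to approximate over general topologies of interference degree at most χ. We also show that the counter-free best-response algorithm of Mohsenian-Rad, Huang, Chiang, and Wong converges in every fully interfered network when α > 1/2.**

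***Index Terms*—Random access, network utility maximization, α-fairness, interference degree, hidden convexity, asynchronous algorithms, NP-hardness.**

## I. INTRODUCTION

In a random access network, each node chooses how often to transmit on each of its links. Network utility maximization (NUM) selects these probabilities by maximizing a sum of α-fair utilities of the link rates. A small α favors throughput, and a large α favors fairness.

For α = 1 the optimum has a closed form [2], [3]. For α ≥ 1 a logarithmic change of variables makes the problem convex, which leads to the subgradient algorithms of Lee, Chiang, and Calderbank [4]. That transformation fails for α < 1. Mohsenian-Rad, Huang, Chiang, and Wong [1] proposed asynchronous best-response algorithms and gave sufficient conditions for global optimality that cover some α < 1. Their result for general topologies [1, Theorem 8] requires

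$$\frac{|1-\alpha|}{\alpha}\sqrt N\,X^{\max}\Lambda\,\Phi(Z^{\min},Z^{\max})<1. \tag{1}$$

Here $N$ is the number of nodes, $X^{\max}$ counts the probabilities on which one update depends, and $\Lambda,\Phi$ depend on the peak rates and probability limits. Unless the transmission probabilities are capped at a very low level, (1) confines α to a window of width $O(1/\sqrt N)$ around 1 (see Section IV-D).

This paper determines the range of α in which global optimality can be guaranteed for all parameters. The range is governed by the interference degree χ, which stays bounded in standard geometric models however large or dense the network is. There are four results.

1. For α ≥ χ/(χ+1), every stationary point is globally optimal (Theorem 1). The rate region becomes convex after taking (χ+1)-th roots (Corollary 1).
2. In the same range, a new local algorithm converges to an optimum under arbitrary bounded asynchronism. Above the threshold, its contraction factor is independent of the network size (Theorem 2). The algorithm uses sequence counters, and for α > 1 it uses an upper bound on χ.
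3. The unmodified, counter-free algorithms of [1] converge for α > 1/2 in fully interfered networks. In general networks they converge when $2d|1-\alpha|<\alpha$, where $d$ is the largest number of interferers of a link (Theorem 3).
4. For α < χ/(χ+1), the guarantee in 1) fails on every topology with symmetric interference (Theorem 4). Over general topologies of interference degree at most χ, the problem becomes NP-hard to approximate (Theorem 5).

Elementary concavity of monomials already handles α ≥ $d/(d+1)$, but $d$ grows with the node density. The main difficulty is to replace $d$ by χ. We do so with a Cauchy–Schwarz inequality whose constant is χ+1 rather than $d+1$ (Lemma 1).

Related work on α < 1 includes a version of [1] without message passing, again under parameter conditions [5], and a minorize–maximize method for spatial Aloha whose general guarantee concerns KKT points [6]. Log-convexity of the 802.11 rate region is proved in [7]. The authors of [8] note that it covers only α ≥ 1 and work instead with convex subsets of the region.

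Several of our tools come from elsewhere. The parametrization by link weights is due to Gupta and Stolyar [3]. The interference degree comes from the analysis of maximal scheduling [9]. Lemma 1 is in the spirit of the Motzkin–Straus inequality [10]; see [11] for Laplacian bounds under a similar local independence hypothesis. Our convergence argument follows the theory of relative smoothness [12]–[14], and the counters are a local synchronizer in the sense of Awerbuch [15]. Theorem 3 uses Hilbert's projective metric, as in nonlinear Perron–Frobenius theory [16].

Section II gives the model and Section III the algorithms. Section IV establishes optimality and convergence, and Section V shows that the threshold is sharp. Section VI concludes. The longer proofs are in the Appendix.

## II. SYSTEM MODEL

We use the model of [1]. Let $\mathcal N$ be the set of $N$ transmitting nodes and $\mathcal L$ the set of $L$ links. Node $n$ has a nonempty set $\mathcal L_n$ of outgoing links, and $n(i)$ denotes the transmitter of link $i$. The nodes that interfere with link $i$ form an arbitrary set $\mathcal N_i\subseteq\mathcal N\setminus\{n(i)\}$. Two nodes are *neighbors* if one of them interferes with a link of the other.

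In each slot, node $n$ transmits on $i\in\mathcal L_n$ with probability $p_i$ and is silent with probability $q_n=1-\sum_{i\in\mathcal L_n}p_i$. All queues are backlogged. A link with peak rate $\gamma_i>0$ has average rate

$$r_i(\mathbf p)=\gamma_i\,p_i\prod_{s\in\mathcal N_i}q_s .$$

The feasible set $\mathcal P$ is defined by $p_i\ge P_n^{\min}>0$ for $i\in\mathcal L_n$ and $\sum_{i\in\mathcal L_n}p_i\le P_n^{\max}<1$, where $|\mathcal L_n|P_n^{\min}\le P_n^{\max}$. For α > 0, write $\beta=1-\alpha$. Let $u(r)=r^\beta/\beta$, or $u(r)=\log r$ if β = 0. The problem is

$$U^*=\max_{\mathbf p\in\mathcal P}U(\mathbf p),\qquad U(\mathbf p)=\sum_{i\in\mathcal L}u(r_i(\mathbf p)). \tag{NUM}$$

A point $\mathbf p\in\mathcal P$ is *stationary* if $\langle\nabla U(\mathbf p),\mathbf p'-\mathbf p\rangle\le0$ for all $\mathbf p'\in\mathcal P$.

*Definition 1:* A set $S$ of links is *collision-free* if its transmitters are distinct and $n(i)\notin\mathcal N_j$ for all $i,j\in S$. The *interference degree* is

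$$\chi=\max_{j\in\mathcal L}\ \max_{S\text{ collision-free}}\big|\{i\in S:n(i)\in\mathcal N_j\}\big| .$$

We assume χ ≥ 1. Clearly $\chi\le d$, where $d=\max_i|\mathcal N_i|$. In a *fully interfered* network, $\mathcal N_i=\mathcal N\setminus\{n(i)\}$ for all $i$, so $d=N-1$ while χ = 1.

As in [1], timing is arbitrary subject to a finite bound $H$, which the nodes need not know. Each node has an update instant in any $H$ consecutive slots. At any time $t\ge H$, the packet that it holds from each neighbor was sent no earlier than $t-H$. This covers bounded delays and bounded runs of lost packets.

## III. ALGORITHMS

### A. A Water-Filling Rule

Write the state of node $n$ as a probability vector $\mathbf x$ indexed by $b\in\{0\}\cup\mathcal L_n$, with $x_0=q_n$ and $x_i=p_i$. The constraints read $x_b\ge\ell_b$, where $\ell_0=1-P_n^{\max}$ and $\ell_i=P_n^{\min}$. Given $\omega_0\ge0$ and $\omega_i>0$, define

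$$\mathrm{WF}_n(\boldsymbol\omega)_b=\max\{\ell_b,\ \omega_b/\nu\}, \tag{2}$$

where ν > 0 is the smallest number for which the coordinates sum to one. By the KKT conditions, (2) is the unique feasible maximizer of $\sum_b\omega_b\log x_b$.

For link weights $\mathbf w>0$, let

$$I_n=\sum_{j:\,n\in\mathcal N_j}w_j,\qquad \Psi(\mathbf w)=\max_{\mathbf p\in\mathcal P}\sum_i w_i\log r_i(\mathbf p). \tag{3}$$

This maximization separates over the nodes. Its unique solution $\mathbf p(\mathbf w)$ is given by (2) with $\omega_0=I_n$ and $\omega_i=w_i$, and it does not depend on the peak rates. Put $\rho_i(\mathbf w)=\log r_i(\mathbf p(\mathbf w))$.

### B. Best-Response Algorithms

In Algorithms 1 and 2 of [1], each node maximizes $U$ over its own probabilities, using the messages that it holds. The local problem is to maximize $\sum_{i\in\mathcal L_n}u(\gamma_i'p_i)+v_nu(q_n)$. By the KKT conditions, its solution is (2) with

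$$\omega_i=(\gamma_i')^{\beta/\alpha},\qquad \omega_0=v_n^{1/\alpha}. \tag{4}$$

Algorithm 1 is for fully interfered networks. It uses $\gamma_i'=\gamma_i$ and $v_n=\sum_{s\ne n}m_s$, where node $s$ announces $m_s=\sum_{j\in\mathcal L_s}(\gamma_jp_j/q_s)^\beta$. Algorithm 2 is for general networks and uses

$$\gamma_i'=\gamma_i\prod_{s\in\mathcal N_i}q_s,\qquad v_n=\sum_{j:\,n\in\mathcal N_j}\Big(\gamma_jp_j\prod_{s\in\mathcal N_j\setminus\{n\}}q_s\Big)^\beta .$$

Each term of $v_n$ is computed by the transmitter of link $j$ from the values $q_s$ that it holds. Since $U$ is concave in the variables of each node separately, the fixed points of both algorithms are exactly the stationary points of (NUM).

### C. A Weight-Based Algorithm

Let $\sigma=(\chi+1)\max\{\alpha-1,0\}$. Our algorithm carries out the recursion

$$w_i(k+1)=\Big(w_i(k)^{\sigma}\,r_i\big(\mathbf p(\mathbf w(k))\big)^{\beta}\Big)^{1/(1+\sigma)}. \tag{5}$$

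For α ≤ 1 this is simply $w_i\leftarrow r_i^{1-\alpha}$, which has no tuning parameter. For α > 1, the exponent $1/(1+\sigma)$ acts as a fixed relaxation factor. Any common upper bound on χ may be used in place of χ, here and in Theorem 2.

---

**Algorithm 3** (run by each node $n$)

1. Set $c_n=0$. Choose feasible probabilities and positive weights for the links in $\mathcal L_n$.
2. In every slot, transmit data using the current probabilities.
3. At each message instant, send $(c_n,q_n,m_{n,s})$ to each neighbor $s$, where $m_{n,s}=\sum_{i\in\mathcal L_n:\,s\in\mathcal N_i}w_i$.
4. At each update instant, **if** a packet with counter at least $c_n$ is held from every neighbor, **then**:
   - if $c_n$ is even, set $I_n=\sum_s m_{s,n}$ and update the probabilities by (2) with $\omega_0=I_n$ and $\omega_i=w_i$;
   - if $c_n$ is odd, compute $r_i=\gamma_ip_i\prod_{s\in\mathcal N_i}q_s$ and set $w_i\leftarrow(w_i^\sigma r_i^\beta)^{1/(1+\sigma)}$ for $i\in\mathcal L_n$;
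   - increase $c_n$ by one.

---

Each packet carries two real numbers, as in Algorithm 2, together with a counter. An update may wait for a neighbor, but data transmission never waits.

## IV. CONVERGENCE, OPTIMALITY, AND ROBUSTNESS

### A. A Curvature Bound

*Lemma 1:* Let $\mathbf w>0$, and let $I_n$ be as in (3). Suppose that $\mathbf a\in\mathbb R^L$ and $\mathbf y\in\mathbb R^N$ satisfy $\sum_{i\in\mathcal L_n}w_ia_i=I_ny_n$ for every $n$. Then

$$\sum_jw_j\Big(a_j-\sum_{s\in\mathcal N_j}y_s\Big)^2\le(\chi+1)\Big(\sum_jw_ja_j^2+\sum_nI_ny_n^2\Big). \tag{6}$$

Appendix A contains the proof. Applying Cauchy–Schwarz link by link would give only the constant $d+1$. Instead, we treat $|y_n|$ as a workload and serve the workloads by a greedy collision-free schedule. At any time, at most χ interferers of a link are then active. The balance hypothesis pays for the time that the nodes spend waiting.

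Define

$$h(\mathbf w)=\sum_i(w_i\log w_i-w_i),\qquad D(\mathbf z,\mathbf w)=\sum_i\Big(z_i\log\frac{z_i}{w_i}-z_i+w_i\Big).$$

Thus $D$ is the Bregman divergence of $h$.

*Proposition 1:* On the positive orthant, Ψ is convex and continuously differentiable, with $\nabla\Psi=\boldsymbol\rho$. Moreover, $(\chi+1)h-\Psi$ is convex. Consequently,

$$0\le\Psi(\mathbf z)-\langle\boldsymbol\rho(\mathbf w),\mathbf z\rangle\le(\chi+1)D(\mathbf z,\mathbf w). \tag{7}$$

This is proved in Appendix B.

### B. Global Optimality

Let $E=h-\beta\Psi$, defined on the positive orthant. Powers of vectors are taken coordinate-wise.

*Lemma 2:* The map $\mathbf p\mapsto\mathbf r(\mathbf p)^\beta$ is a bijection from the stationary points of (NUM) to the critical points of $E$, with inverse $\mathbf w\mapsto\mathbf p(\mathbf w)$. If β ≠ 0, then $E(\mathbf w)=-\beta U(\mathbf p)$ at corresponding points. If β > 0, then $E(\mathbf w)\ge-\beta U(\mathbf p(\mathbf w))$ for all $\mathbf w>0$, and $\min E=-\beta U^*$.

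*Proof:* Put $\mathbf w=\mathbf r(\mathbf p)^\beta$. Then $\nabla U(\mathbf p)=\sum_iw_i\nabla\log r_i(\mathbf p)$, which is the gradient of the concave objective in (3). Hence $\mathbf p$ is stationary if and only if $\mathbf p=\mathbf p(\mathbf w)$. Also, $\nabla E(\mathbf w)=0$ if and only if $\mathbf w=\mathbf r(\mathbf p(\mathbf w))^\beta$. This gives the bijection. At corresponding points, $E(\mathbf w)=-\sum_iw_i$, which equals $-\beta U(\mathbf p)$ for β ≠ 0.

For β > 0, sum the inequality $w\log w-w-w\log z\ge-z$ over the links, with $z=r_i(\mathbf p(\mathbf w))^\beta$. This gives $E(\mathbf w)\ge-\beta U(\mathbf p(\mathbf w))\ge-\beta U^*$. Equality holds at the weights of an optimum. ∎

*Theorem 1:* For any topology, peak rates, and probability limits, if α ≥ χ/(χ+1), then every stationary point of (NUM) is globally optimal. If α > χ/(χ+1), there is exactly one stationary point.

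*Proof:* For β ≤ 0, the function $E$ is strictly convex. For $0<\beta\le1/(\chi+1)$, write

$$E=\big(1-\beta(\chi+1)\big)h+\beta\big((\chi+1)h-\Psi\big).$$

By Proposition 1 this is convex, and it is strictly convex if $\beta<1/(\chi+1)$.

An optimum of (NUM) exists and is stationary. In the strictly convex cases, Lemma 2 shows that it is the only stationary point. In the boundary case, all critical points of $E$ have the same value, so all stationary points have utility $U^*$. ∎

*Corollary 1:* For any topology and parameters, the following set is convex:

$$\mathcal R=\big\{\mathbf z\ge0:\ \mathbf z\le\mathbf r(\mathbf p)^{1/(\chi+1)}\text{ for some }\mathbf p\in\mathcal P\big\}.$$

The proof is in Appendix C. In particular, NUM is a convex problem in $\mathbf z$ for any increasing, link-dependent utilities $u_i$ such that $u_i(z^{\chi+1})$ is concave in $z$.

### C. Convergence of Algorithm 3

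Set

$$\kappa=(\chi+1)|1-\alpha|,\qquad\theta=\kappa/(1+\sigma).$$

Thus θ = κ for α ≤ 1 and θ = κ/(1+κ) for α > 1. In particular, θ < 1 whenever α > χ/(χ+1).

*Theorem 2:* Let α ≥ χ/(χ+1). For any topology, parameters, initial state with zero counters, and finite $H$, the probabilities in Algorithm 3 converge to a global optimum $\mathbf p^*$ of (NUM). More precisely, let $\mathbf w(k)$ be given by (5), and put $\mathbf p(k)=\mathbf p(\mathbf w(k))$ and $\mathbf w^*=\mathbf r(\mathbf p^*)^\beta$.

(a) Each node computes its part of $\mathbf p(0),\mathbf p(1),\dots$ in order, and reaches $\mathbf p(k)$ by slot $4H(k+1)$.

(b) We have $D(\mathbf w^*,\mathbf w(k))\le\theta^kD(\mathbf w^*,\mathbf w(0))$. If θ < 1, then $\|\mathbf p(k)-\mathbf p^*\|=O(\theta^{k/2})$, with an instance-dependent constant.

(c) If α < 1 and $w_i(0)=\gamma_i^\beta$ for all $i$, then for every $k\ge1$,

$$U^*-U(\mathbf p(k))\le\min\{\theta^k,1/k\}\sum_iu(\gamma_i). \tag{8}$$

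Appendix D gives the proof. The idea is that (7) bounds $E$ from above by a separable function whose minimizer is (5). The factor θ does not involve $N$, the density, the peak rates, or the probability limits.

### D. Convergence Without Counters

The algorithms of [1] also satisfy guarantees that are free of the system parameters.

*Theorem 3:* For any peak rates, probability limits, initial state, and finite $H$:

(a) In a fully interfered network, Algorithm 1 converges to the unique optimum if $\lambda=|1-\alpha|/\alpha<1$, that is, if α > 1/2.

(b) In any network, Algorithm 2 converges to the unique optimum if $\lambda=2d|1-\alpha|/\alpha<1$.

In both cases, the error at slot $t$ is $O(\lambda^{\lfloor t/(3H)\rfloor})$.

The proof, in Appendix E, measures errors through ratios of probabilities instead of differences.

We now compare these results with (1), in the notation of [1]. Suppose that $L^{\min}=\min_n|\mathcal L_n|\ge2$, or that $(L-1)P^{\max}\ge1$. Then $Z^{\max}\ge1$, and always $Z^{\min}\le(L^{\min}-1)^\alpha$. Hence either $\Phi=1/4$, or $\Phi=z/(1+z)^2$ for some $1\le z\le L^{\min}-1$. Also,

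$$\Lambda=\frac1{P^{\min}}+\frac1{1-P^{\max}}\ge\big(1+\sqrt{L^{\min}}\big)^2\ge L^{\min}+3 .$$

It follows that $\Lambda\Phi\ge1$. Since $X^{\max}\ge d$, condition (1) forces $\sqrt N\,d\,|1-\alpha|<\alpha$. In this regime, the range of Theorem 2 therefore contains that of [1, Theorem 8]. So does the range of Theorem 3(b), when $N\ge4$. For special parameter values, such as a very small $P^{\max}$, the conditions in [1] may hold outside our ranges.

## V. SHARPNESS OF THE THRESHOLD

### A. Non-Optimal Fixed Points

*Definition 2:* A topology is *tight* if the maximum in Definition 1 is attained by a pair $(j,S)$ such that $n(j)$ interferes with some link of $S$.

Interference is *symmetric* if $n(i)\in\mathcal N_j$ exactly when $n(j)\in\mathcal N_i$. Every such topology is tight. This includes fully interfered networks and all undirected conflict graphs.

*Theorem 4:* Suppose that the topology is tight and $0<\alpha<\chi/(\chi+1)$. Then there are probability limits for which:

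(a) some choice of peak rates gives a stationary point that is not optimal;

(b) some choice of peak rates gives at least two global optima.

For an arbitrary topology, the same conclusions hold if $0<\alpha<(\chi-1)/\chi$.

Appendix F proves this by finding a direction in which the constant χ+1 of Proposition 1 is approached. The point in (a) is a non-optimal fixed point of the best-response updates and, through Lemma 2, of (5).

### B. Computational Hardness

The failure below the threshold is not specific to these algorithms.

*Theorem 5:* Fix an integer $d\ge1$ and $0<\alpha<d/(d+1)$. There is an ε > 0 such that, unless P = NP, no polynomial-time algorithm can find a feasible $\mathbf p$ with

$$U^*-U(\mathbf p)\le\varepsilon\sum_iu(\gamma_i) \tag{9}$$

for every instance with $\max_i|\mathcal N_i|\le d$. All these instances have $\chi\le d$.

The reduction, given in Appendix G, uses asymmetric interference and at most two links per node. In contrast, if $\chi\le d$ and $d/(d+1)\le\alpha<1$, then (8) gives (9) after $\lceil1/\varepsilon\rceil$ rounds of local computation. The two results meet at exactly the same value of α.

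### C. Examples

*1) Fully interfered networks:* Here χ = 1, so the threshold is 1/2 for every $N\ge2$. By Theorems 3 and 4, Algorithm 1 is always optimal above 1/2 and can fail below it.

*2) Chains:* In the chain of [1, Fig. 3], link $n\to n\pm1$ is interfered with by nodes $n\pm1$ and $n\pm2$. Take $j=(n\to n+1)$ and $S=\{n+1\to n,\ n+2\to n+3\}$. This shows that a chain of at least four nodes is tight, with χ = 2. Numerical experiments reported in [1] suggested uniqueness for all α > 1/2. The true threshold is 2/3.

*3) Unit-disk conflict graphs:* Among any six points in a unit disk, two are within distance one. Hence χ ≤ 5, and α ≥ 5/6 suffices at any size and density.

*4) Range-based interference:* Suppose that links have length at most $R_C$, and that a node interferes with a link when it is within distance $R_I>R_C$ of the receiver. The transmitters of a collision-free set are then more than $R_I-R_C$ apart. Comparing areas gives $\chi\le(1+2R_I/(R_I-R_C))^2$. For the ranges 150 m and 300 m used in [1], this is χ ≤ 25.

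## VI. CONCLUSIONS AND FUTURE WORK

The value χ/(χ+1) separates two regimes of α-fair random access. At or above it, the problem is convex in the link weights and is solved by a local algorithm under bounded asynchronism. Below it, tight topologies can have non-optimal fixed points, and approximation is NP-hard in the worst case.

Two questions are left open. We have not shown that a counter-free algorithm can cover the whole range on general topologies; Theorem 3(b) covers a narrower one. For a fixed topology that is not tight, we locate the threshold only between (χ−1)/χ and χ/(χ+1).

## APPENDIX

### A. Proof of Lemma 1

A node with $I_n=0$ belongs to no set $\mathcal N_j$, so we may take $y_n=0$ for such nodes. We first prove a one-sided statement.

*Lemma 3:* Let $\mathbf a,\mathbf y\ge0$ satisfy $I_ny_n\le\sum_{i\in\mathcal L_n}w_ia_i$ for all $n$, with $y_n=0$ whenever $I_n=0$. Then there are numbers $\tau_{j,1},\dots,\tau_{j,\chi}\ge0$ such that $\sum_k\tau_{j,k}=\sum_{s\in\mathcal N_j}y_s$ for every $j$, and

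$$\sum_jw_j\Big(\sum_k\tau_{j,k}^2-2a_j\tau_{j,1}\Big)\le\sum_nI_ny_n^2. \tag{10}$$

*Proof:* Split each $y_n$ among the links of $n$ in proportion to $w_ia_i$. This gives workloads $z_i\ge0$ with

$$\sum_{i\in\mathcal L_n}z_i=y_n,\qquad I_{n(i)}z_i\le w_ia_i .$$

For a set $S$ of links, write $I(S)=\sum_{i\in S}I_{n(i)}$. Among the links with unfinished work, choose a collision-free set that maximizes $I(S)$. Serve its links at unit rate until one of them finishes, and repeat. The process ends after at most $L$ phases.

Let $S(t)$ be the set served at time $t$, and define

$$c_j(t)=|\{i\in S(t):n(i)\in\mathcal N_j\}|\le\chi .$$

Let $\tau_{j,k}$ be the total time during which $c_j(t)\ge k$. Node $n$ is active for a total time $y_n$, so $\sum_k\tau_{j,k}=\sum_{s\in\mathcal N_j}y_s$. Moreover,

$$\sum_k\tau_{j,k}^2=\iint\min\{c_j(t),c_j(t')\}\,dt\,dt',\qquad\sum_jw_jc_j(t)=I(S(t)). \tag{11}$$

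Fix $t\le t'$, and put $S=S(t)$ and $S'=S(t')$. Partition $S'$ into three sets:

- $A$ contains the links whose transmitter is also active in $S$;
- $B$ contains the other links with $c_i(t)\ge1$;
- $C$ contains the rest.

Let $T=\{i\in S:c_i(t')\ge1\}$. We claim that $(S\setminus T)\cup C$ is collision-free. Its transmitters are distinct because $C$ is disjoint from $A$. No transmitter of $S$ interferes with a link of $C$, and no transmitter of $S'$ interferes with a link of $S\setminus T$. This proves the claim.

All links of this set were unfinished at time $t$. The choice of $S$ therefore implies $I(C)\le I(T)$. Hence

$$\sum_jw_j\min\{c_j(t),c_j(t')\}\le I(S')\le I(A)+I(B)+I(T).$$

The last expression is at most

$$\sum_nI_n\mathbf 1\{n\text{ active at }t\text{ and }t'\}+\sum_iI_{n(i)}\Big(\mathbf 1\{i\in S(t'),\,c_i(t)\ge1\}+\mathbf 1\{i\in S(t),\,c_i(t')\ge1\}\Big).$$

This bound is symmetric in $t$ and $t'$, so it holds for all pairs of times. Integrating and using (11), we get

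$$\sum_jw_j\sum_k\tau_{j,k}^2\le\sum_nI_ny_n^2+2\sum_iI_{n(i)}z_i\tau_{i,1}.$$

Since $I_{n(i)}z_i\le w_ia_i$, inequality (10) follows. ∎

Now take $\mathbf a,\mathbf y$ as in Lemma 1, and let $x^\pm=\max\{\pm x,0\}$. The balance hypothesis gives $I_ny_n^\pm\le\sum_{i\in\mathcal L_n}w_ia_i^\pm$. Apply Lemma 3 to both signs to obtain $\tau^\pm_{j,k}$, and set $\tau^\pm_{j,\chi+1}=0$. If $a_j\ge0$, write

$$a_j-\sum_{s\in\mathcal N_j}y_s=(a_j-\tau_{j,1}^+)+\sum_{k=1}^\chi(\tau_{j,k}^--\tau_{j,k+1}^+).$$

There are χ+1 terms on the right, and $(x-x')^2\le x^2+x'^2$ for $x,x'\ge0$. By Cauchy–Schwarz,

$$\Big(a_j-\sum_{s\in\mathcal N_j}y_s\Big)^2\le(\chi+1)\Big[a_j^2+\sum_{\pm}\Big(\sum_k(\tau_{j,k}^\pm)^2-2a_j^\pm\tau_{j,1}^\pm\Big)\Big].$$

Exchanging the signs gives the same bound when $a_j<0$. Multiply by $w_j$, sum over $j$, and use (10) for each sign. Since $(y_n^+)^2+(y_n^-)^2=y_n^2$, we obtain (6). ∎

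### B. Proof of Proposition 1

The function Ψ is a maximum of linear functions over a compact set, and the maximizer is unique. By Danskin's theorem [17, Prop. B.25], it is convex and differentiable with gradient $\boldsymbol\rho$. This gradient is continuous because $\mathbf p(\mathbf w)$ is.

Restrict Ψ to a segment $\mathbf w+t\boldsymbol\delta$ in the positive orthant. At each node, $\boldsymbol\omega$ is an affine function of $t$. Let $F=\{b:\omega_b/\nu\ge\ell_b\}$, which is nonempty, and write $\omega(F)=\sum_{b\in F}\omega_b$. Then

$$x_b=\Big(1-\sum_{b'\notin F}\ell_{b'}\Big)\frac{\omega_b}{\omega(F)}\quad(b\in F),\qquad x_b=\ell_b\quad(b\notin F).$$

The values of $t$ that produce a given $F$ are described by linear inequalities in $t$. Thus the segment splits into finitely many intervals, on each of which every node has a fixed $F$.

On such an interval, the contribution of node $n$ to Ψ is an affine function plus $\sum_{b\in F}\omega_b\log\omega_b-\omega(F)\log\omega(F)$. Use dots for derivatives in $t$, and define

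$$g_b=\frac{\dot\omega_b}{\omega_b}-\frac{\dot\omega(F)}{\omega(F)}\quad(b\in F),\qquad g_b=0\quad(b\notin F).$$

Then $\sum_b\omega_bg_b=0$, and the second derivative of this contribution is

$$\sum_{b\in F}\frac{\dot\omega_b^2}{\omega_b}-\frac{\dot\omega(F)^2}{\omega(F)}=\sum_b\omega_bg_b^2=\sum_b\dot\omega_bg_b. \tag{12}$$

Set $a_i=g_i$ and $y_n=-g_0$. These satisfy the hypothesis of Lemma 1 at the current weights. Summing (12) over the nodes gives two expressions for $Q=\ddot\Psi$:

$$Q=\sum_jw_ja_j^2+\sum_nI_ny_n^2=\sum_j\delta_j\Big(a_j-\sum_{s\in\mathcal N_j}y_s\Big).$$

Cauchy–Schwarz and (6) now yield $Q^2\le\big(\sum_j\delta_j^2/w_j\big)(\chi+1)Q$. Hence $\ddot\Psi\le(\chi+1)\ddot h$ on each interval. Since Ψ is continuously differentiable, $(\chi+1)h-\Psi$ is convex on the whole segment.

Finally, $\Psi(\mathbf w)=\langle\boldsymbol\rho(\mathbf w),\mathbf w\rangle$. The two inequalities in (7) are therefore the tangent inequalities for Ψ and for $(\chi+1)h-\Psi$. ∎

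### C. Proof of Corollary 1

Let $\beta=1/(\chi+1)$, and take $\mathbf z>0$ outside $\mathcal R$. The set of vectors dominated by $\beta\log\mathbf r(\mathbf p)$ for some $\mathbf p\in\mathcal P$ is closed, convex, and downward closed. It does not contain $\log\mathbf z$. By strict separation and a small perturbation, there is $\mathbf w>0$ with $\langle\mathbf w,\log\mathbf z\rangle>\beta\Psi(\mathbf w)$.

Put $\zeta_i=r_i(\mathbf p(\mathbf w))^\beta$ and $c_i=w_i/\zeta_i$. The point $\mathbf p(\mathbf w)$ is stationary for $\sum_ic_ir_i^\beta$. This objective is an instance of (NUM) with rescaled peak rates, so Theorem 1 gives $\langle\mathbf c,\mathbf z'\rangle\le\sum_iw_i$ for all $\mathbf z'\in\mathcal R$. On the other hand,

$$\langle\mathbf c,\mathbf z\rangle\ge\sum_iw_i\big(1+\log(z_i/\zeta_i)\big)>\sum_iw_i .$$

Thus every positive point of the convex hull of $\mathcal R$ lies in $\mathcal R$. Such points are dense in the hull, and $\mathcal R$ is closed. ∎

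### D. Proof of Theorem 2

*Part (a):* A node passes from counter $c$ to $c+1$ only after each neighbor has reached $c$. Hence a node that updates at counter $c$ reads only packets with counter $c$ or $c+1$.

By induction, packets with counter $2k$ or $2k+1$ carry the values $m_{n,s}$ of $\mathbf w(k)$. Packets with counter $2k+1$ or $2k+2$ carry the values $q_n$ of $\mathbf p(k)$. The nodes therefore compute exactly (5).

Suppose that all counters are at least $c$ at time $t$. From time $t+H$ on, all held packets have counter at least $c$. All counters then exceed $c$ by time $t+2H$. Since $\mathbf p(k)$ is computed on reaching counter $2k+1$, part (a) follows.

*A descent inequality:* Write $\mathbf w=\mathbf w(k)$ and $\mathbf w^+=\mathbf w(k+1)$, and define

$$\tilde E(\mathbf z)=h(\mathbf z)-\beta\langle\boldsymbol\rho(\mathbf w),\mathbf z\rangle+\sigma D(\mathbf z,\mathbf w).$$

We have σ = 0 when β ≥ 0, and σ = κ when β < 0. In both cases, (7) gives

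$$E(\mathbf z)\le\tilde E(\mathbf z)\le E(\mathbf z)+\kappa D(\mathbf z,\mathbf w).$$

The function $\tilde E$ is $(1+\sigma)h$ plus an affine function, and its gradient vanishes at $\mathbf w^+$ by (5). Hence $\tilde E(\mathbf z)=\tilde E(\mathbf w^+)+(1+\sigma)D(\mathbf z,\mathbf w^+)$. For every $\mathbf z>0$, we obtain

$$E(\mathbf w^+)+(1+\sigma)D(\mathbf z,\mathbf w^+)\le E(\mathbf z)+\kappa D(\mathbf z,\mathbf w). \tag{13}$$

Taking $\mathbf z=\mathbf w$ shows that $E(\mathbf w(k))$ is nonincreasing.

*Part (b):* Since $E$ is convex, Lemma 2 identifies its minimizers with the optima of (NUM). Let $\mathbf w^*$ be any minimizer, and put $D_k=D(\mathbf w^*,\mathbf w(k))$. Then (13) gives $D_{k+1}\le\theta D_k$.

Note that $D(\mathbf z,\mathbf w)\ge\sum_i(\sqrt{z_i}-\sqrt{w_i})^2$. Also, $\mathbf p(\mathbf w)$ is locally Lipschitz by Lemma 4 in Appendix E. For θ < 1, this proves convergence at the stated rate.

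*Part (c):* For α < 1, we have σ = 0 and θ = κ ≤ 1. By (13),

$$E(\mathbf w(k))-\min E\le\theta D_{k-1}-D_k .$$

The right side is at most $\theta^kD_0$. Summing the inequality over the first $k$ rounds, and using the monotonicity of $E(\mathbf w(k))$, also bounds the left side by $D_0/k$. Lemma 2 then gives

$$\beta\big(U^*-U(\mathbf p(k))\big)\le\min\{\theta^k,1/k\}D_0 .$$

If $w_i(0)=\gamma_i^\beta$, then $w_i^*\le w_i(0)$ for all $i$. Hence $D_0\le\sum_i\gamma_i^\beta=\beta\sum_iu(\gamma_i)$, which proves (8).

*The case θ = 1:* For any initial weights, the bound $D_0/k$ shows that $E(\mathbf w(k))\to\min E$. For $k\ge1$, the iterates $\mathbf w(k)=\mathbf r(\mathbf p(k-1))^\beta$ lie in a compact subset of the positive orthant. Take a limit point as $\mathbf w^*$; it minimizes $E$. Then $D_k$ is nonincreasing and tends to zero along a subsequence, so $\mathbf w(k)\to\mathbf w^*$. ∎

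### E. Proof of Theorem 3

*Lemma 4:* Suppose that $\omega_b'=e^{\delta_b}\omega_b$, where all $\delta_b$ lie in an interval of length Δ. Let $\mathbf x=\mathrm{WF}_n(\boldsymbol\omega)$ and $\mathbf x'=\mathrm{WF}_n(\boldsymbol\omega')$. Then all the numbers $\log(x_b'/x_b)$ lie in an interval of length Δ that contains zero.

*Proof:* Rescale $\boldsymbol\omega'$ so that both vectors have the same ν. This leaves $\mathbf x'$ unchanged and only translates the interval. By (2), $\log(x_b'/x_b)$ lies between $0$ and $\delta_b$. If the interval contains zero, the claim follows. Otherwise $\mathbf x'\ge\mathbf x$ or $\mathbf x'\le\mathbf x$. Both vectors sum to one, so they are equal. ∎

Let $\mathbf p^*$ be an optimum; it is a fixed point of (4). Define the error of a node as

$$\max_b\log(x_b/x_b^*)-\min_b\log(x_b/x_b^*).$$

This quantity also bounds each $|\log(x_b/x_b^*)|$, since both vectors sum to one. Suppose that all the states on which an update is based have error at most $e$.

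In Algorithm 1, each ratio $p_j/q_s$ is within a factor $\exp(e)$ of its optimal value. Thus $\log\omega_0$ is off by at most $|\beta|e/\alpha$, and the other coordinates of $\boldsymbol\omega$ are exact.

In Algorithm 2, each $\gamma_i'$ and each term of $v_n$ involves at most $d$ probabilities. Thus every nonzero $\omega_b$ has a logarithm that is off by at most $d|\beta|e/\alpha$, even when the factors have different ages.

In both cases, Lemma 4 bounds the new error by $\lambda e$. Let $\bar e(t)$ be the supremum of all node errors from time $t$ on. It is finite because the probabilities are bounded away from zero. An update uses states that are at most $2H$ slots old, and each node updates within $H$ slots. Hence $\bar e(t+3H)\le\lambda\bar e(t)$, which proves convergence at the stated rate. The argument applies to any optimum $\mathbf p^*$, so the optimum is unique. ∎

### F. Proof of Theorem 4

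Let $(j,S)$ attain χ, and choose it as in Definition 2 if the topology is tight. Note that $j\notin S$. For small ε > 0, define $\mathbf w^\circ$ by $w_j^\circ=1$, $w_i^\circ=1/\varepsilon$ for $i\in S$, and $w_i^\circ=\varepsilon$ otherwise. Put $W_n=I_n+\sum_{i\in\mathcal L_n}w_i^\circ$.

Given ε, take the lower bounds $\ell_b$ so small that, near $\mathbf w^\circ$, no coordinate with $\omega_b>0$ is clipped in (2). Then (12) gives

$$\frac{\partial^2\Psi}{\partial w_j^2}(\mathbf w^\circ)=\Big(1-\frac1{W_{n(j)}}\Big)+\sum_{s\in\mathcal N_j}\Big(\frac1{I_s}-\frac1{W_s}\Big).$$

Every term is nonnegative. Each of the χ transmitters of $S$ in $\mathcal N_j$ interferes with $j$ but with no link of $S$. For these nodes, $I_s\to1$ and $W_s\to\infty$ as ε → 0. In the tight case, we also have $W_{n(j)}\to\infty$.

The second derivative therefore has lower limit at least χ+1 in the tight case, and at least χ in general. Under the hypotheses on α, we can fix ε so that $\partial^2E/\partial w_j^2<0$ at $\mathbf w^\circ$. Changing the peak rates only adds a linear function to $E$. Hence $\mathbf w^\circ$ does not minimize $E$ for any choice of peak rates.

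For (a), choose the peak rates so that $\mathbf r(\mathbf p(\mathbf w^\circ))^\beta=\mathbf w^\circ$. By Lemma 2, $\mathbf p(\mathbf w^\circ)$ is stationary, and its utility is $-E(\mathbf w^\circ)/\beta<U^*$.

For (b), write $\gamma_i^\beta=e^{c_i}$, and let $V(\mathbf c)=\beta U^*$. Evaluating at a fixed feasible point gives $V(\mathbf c)\ge\delta\sum_ie^{c_i}$ for some δ > 0. Thus $V(\mathbf c)-\langle\mathbf c,\mathbf w^\circ\rangle$ attains its minimum at some $\mathbf c$.

Suppose that (NUM) had a unique optimum $\mathbf p^*$ for this $\mathbf c$. Danskin's theorem would give $\mathbf w^\circ=\nabla V(\mathbf c)=\mathbf r(\mathbf p^*)^\beta$. By Lemma 2, $\mathbf w^\circ$ would then minimize $E$, a contradiction. ∎

### G. Proof of Theorem 5

We use the APX-hardness of MAX-CUT on cubic graphs [18]. That is, for some $\varepsilon_0>0$, no polynomial-time algorithm always finds a cut of at least $1-\varepsilon_0$ times the maximum size, unless P = NP.

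Put $m=d+1$, so that $m\beta>1$. We work with the objective $\beta U$ and call $\gamma_i^\beta$ the *value* of link $i$. At first, we allow $P^{\min}=0$, $P^{\max}=1$, and irrational values.

*1) A function with two maxima:* For $x\in(0,1]$, let

$$R(x)=m\big(1-(1-x)^\beta\big)/x^{m\beta}.$$

Since $m\beta>1$, we have $R(x)\to\infty$ as $x\to0$. The power series of $1-(1-x)^\beta$ has positive coefficients, so $R(e^s)$ is strictly convex in $s$. Hence $R$ has a unique minimizer $\xi\in(0,1]$. Put $c^*=R(\xi)>0$.

For $\mathbf t=(t_0,\dots,t_d)\in[0,1]^m$, define

$$\pi(\mathbf t)=\prod_st_s^\beta,\qquad G(\mathbf t)=c^*\pi(\mathbf t)+\sum_s(1-t_s)^\beta .$$

Let $\bar t$ be the mean of the coordinates. The AM–GM inequality and strict concavity give

$$G(\mathbf t)\le c^*\bar t^{\,m\beta}+m(1-\bar t)^\beta\le m .$$

Equality $G(\mathbf t)=m$ holds exactly at $\mathbf t=\mathbf 0$ and $\mathbf t=\xi\mathbf 1$.

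*2) The network:* Let $(\mathcal V,\mathcal E)$ be a cubic graph. Put $b=2^{-\beta}\xi^{\beta-m\beta}$, and let η > 0 be small. For each vertex $v$, create nodes $v_0,\dots,v_d,v_*$ with one link each:

- the link of $v_0$ has value $c^*-3\eta b$ and interferers $v_1,\dots,v_d$;
- the links of $v_1,\dots,v_d$ have value 1 and no interferers;
- the link of $v_*$ has value 1 and the single interferer $v_0$.

For each edge $uv$, create a node with two links of value η. One has the single interferer $u_1$, and the other has the single interferer $v_1$.

Put $\mathbf t_v=(p_{v_0},q_{v_1},\dots,q_{v_d})$. The nodes $v_*$ and the edge nodes interfere with nothing. Maximizing over their probabilities, using Hölder's inequality at the edge nodes, gives

$$\beta U\le\sum_vG(\mathbf t_v)+\eta\sum_{uv\in\mathcal E}J(\mathbf t_u,\mathbf t_v), \tag{14}$$

with equality for their best choices. Here

$$J(\mathbf t,\mathbf t')=\big(t_1^{\beta/\alpha}+t_1'^{\,\beta/\alpha}\big)^\alpha-b\big(\pi(\mathbf t)+\pi(\mathbf t')\big).$$

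For arguments in $\{\mathbf 0,\xi\mathbf 1\}$, the function $J$ is $0$ when they agree and $\mu=(1-2^{-\beta})\xi^\beta>0$ when they differ. If $K$ is the maximum cut size, it follows that

$$\beta U^*\ge m|\mathcal V|+\eta\mu K. \tag{15}$$

*3) Rounding:* Fix a rational $\xi'\in(0,\xi)$. Let $\hat{\mathbf t}=\xi\mathbf 1$ if $t_0>\xi'$, and $\hat{\mathbf t}=\mathbf 0$ otherwise. This rounding turns any $\mathbf p$ into a cut, whose size we call $K(\mathbf p)$.

Fix δ > 0. For sufficiently small η, all $\mathbf t,\mathbf t'$ satisfy

$$\eta J(\mathbf t,\mathbf t')\le\eta\big(J(\hat{\mathbf t},\hat{\mathbf t}')+\delta\big)+\frac{m-G(\mathbf t)}3+\frac{m-G(\mathbf t')}3 .$$

Indeed, when both arguments lie in small neighborhoods of the maxima of $G$, this follows from the continuity of $J$. Outside those neighborhoods, $m-G$ is bounded below by a positive constant, while $J$ is bounded.

Fix such an η, with $3\eta b<c^*$. Each vertex has degree three, so summing over the edges and using (14) gives

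$$\beta U(\mathbf p)\le m|\mathcal V|+\eta\big(\mu K(\mathbf p)+\delta|\mathcal E|\big). \tag{16}$$

*4) Admissible parameters:* Replace the limits 0 and 1 by nearby rational numbers in $(0,1)$, and replace the three peak rates by nearby rational numbers. There are $O(|\mathcal E|)$ links, and each contributes a uniformly continuous function of at most $m$ probabilities. We can therefore choose these constants, independently of the graph, so that the objective changes by at most $\eta\delta|\mathcal E|$ at every point and the optimum falls by at most $2\eta\delta|\mathcal E|$.

Also, $\sum_i\gamma_i^\beta=O(|\mathcal E|)$. For a small enough constant ε, a point satisfying (9) is thus within $\eta\delta|\mathcal E|$ of the new optimum of $\beta U$. In the original objective, it is within $4\eta\delta|\mathcal E|$ of the original optimum. By (15), (16), and $K\ge|\mathcal E|/2$,

$$K(\mathbf p)\ge K-5\delta|\mathcal E|/\mu\ge(1-10\delta/\mu)K .$$

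Choosing $\delta=\varepsilon_0\mu/10$ completes the reduction. ∎
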